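# Extensible Spherical $t_\epsilon$-Designs with Weight Tolerance of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spherical $t_\epsilon$-design is the node set of a cubature rule of degree $t$ whose weights are equal up to a relative tolerance $\epsilon$. We ask how small $\epsilon$ can be if nodes are added one at a time and never moved. For each fixed $d\ge2$, we construct one well-separated sequence on $\mathbb S^d$ in which any $N\ge C_dt^d/\epsilon$ consecutive points form a $t_\epsilon$-design, simultaneously for all $t\ge1$ and $0<\epsilon<1$. For $t\ge2$ and $\epsilon\le1/2$, no sequence improves this order. We also show that, for fixed $\kappa>2$, every spherical $T$-design can be listed so that its consecutive points have the same property for $t\le T/\kappa$, with a constant depending on $d$ and $\kappa$. This fails for $\kappa<2$.

**Keywords:** spherical $t_\epsilon$-design, extensible cubature, vector balancing

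**AMS subject classifications:** 65D32, 05B30, 11K38

## 1 Introduction

We study cubature rules on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, that satisfy

$$\sum_{i=1}^Nw_ip(x_i)=\int_{\mathbb S^d}p\,d\sigma\quad\forall p\in\mathbb P_t,\qquad \frac{1-\epsilon}{N}\le w_i\le\frac1{(1-\epsilon)N},\tag{1}$$

where $\sigma$ is the uniform probability measure, $\mathbb P_t$ consists of the spherical polynomials of degree at most $t$, and $0\le\epsilon<1$. The nodes of such a rule form a *spherical $t_\epsilon$-design*. The case $\epsilon=0$ gives spherical $t$-designs, which exist for all $N\ge C_dt^d$ [2] and can be chosen well separated [3].

Chen, Du and Zhou [4] introduced $t_\epsilon$-designs for $d=2$ in order to lower the number of nodes; see also [20]. They solve a nonconvex least squares problem for each triple $(t,\epsilon,N)$. The tolerance has a second use. Adding one point to a $t$-design never gives a $t$-design, but adding one point to a $t_\epsilon$-design may give a $t_\epsilon$-design. This suggests a question which, to our knowledge, has not been considered.

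*Can the initial segments of a single sequence serve as $t_\epsilon$-designs for all $t$ and $\epsilon$, and from which length on?*

The closest work concerns nested designs. Zheng and Zhuang [19] proved their existence, Jatoi and Zhuang [8] obtained extensions of optimal order, and uniformly well-separated chains are constructed in [17]. Wu and Zhuang [18] constructed nested equal-weight rules with optimal Sobolev error, and suggested a theory with balanced unequal weights. These results concern sparse sets of cardinalities. On the cube, unequal weights give higher order convergence for all $N$ [7], which equal weights cannot do [14].

Two standard methods give nearly equal weights on fixed nodes. With one node in each cell of a regular equal-area partition, the argument of Mhaskar, Narcowich and Ward [11] requires $N$ of order $t^d/\epsilon^d$. For independent random nodes, the sample size of Neumayer, Schäfer and Ullrich [13] is proportional to $\epsilon^{-2}D\log D$, where $D$ is the dimension of the function space. We show that the right order for a sequence is $t^d/\epsilon$, in two settings.

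**Listing a given design:**

Fix $\kappa>2$. Every spherical $T$-design, of any size, has a listing in which any $N\ge C(d,\kappa)t^d/\epsilon$ consecutive points form a $t_\epsilon$-design, for all $1\le t\le T/\kappa$ and $0<\epsilon<1$ (Theorem 5). This is false for $\kappa<2$ (Example 1). We do not settle the case $\kappa=2$.

**Infinite sequences:**

One well-separated sequence has this property for all $t\ge1$ (Theorem 6). For $t\ge2$ and $\epsilon\le1/2$, the order is optimal even for initial segments (Proposition 7). For $s>d$ and $1/N\le\epsilon\le1/2$, the same sequence has worst-case error $O(\epsilon(\epsilon N)^{-s/d})$ in the Sobolev space $H^s$. No sequence improves this order for all $N$ (Theorem 8).

The proofs use pairing and repeated halving, as in discrepancy theory [10] and kernel thinning [6]. We use the Beck–Fiala theorem [1] to find signs whose discrepancy is bounded at all polynomial degrees at once. For a Gaussian kernel of one bandwidth, bounded discrepancy was obtained by Tai [16]. Repeated halving would add one such error at each level. We prevent this by biasing each split so that it cancels the inherited error.

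Section 2 describes and analyses this procedure. Section 3 gives the infinite sequence and the lower bounds.

Finite families of points may contain repetitions, and their subsets are understood as sets of indices. We write $\mu_X=\sum_{x\in X}\delta_x$, $u\mu_X=\sum_{x\in X}u(x)\delta_x$ and $\nu(p)=\int p\,d\nu$. A *window* is a finite run of consecutive points in a list. Distances are geodesic, degrees may be real numbers, and $\{Y_{\ell,k}\}$ is a real $\sigma$-orthonormal basis of spherical harmonics. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$ and $\kappa$.

## 2 A corrected halving (CH) algorithm

It suffices to treat $2<\kappa\le3$, and we fix such a $\kappa$.

**Definition 1.** *For a finite signed measure $\nu$, a number $t\ge1$ and $1\le T\le\infty$, let*

$$\|\nu\|_t=\max\{|\nu(p)|:\ p\in\mathbb P_t,\ \|p\|_{L^1}\le1\},\qquad[\nu]_T=\sup_{1\le t\le T}t^{-d}\|\nu\|_t .$$

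The seminorm $\|\nu\|_t$ is nondecreasing in $t$. Moreover, $|\nu(1)|\le\|\nu\|_t$ and $\|\sigma\|_t=1$.

We need two classical kernels. Take a smooth function $h$ with $h=1$ on $[0,1]$ and $h=0$ on $[\kappa-1,\infty)$, and put

$$K_t(x,y)=\sum_{\ell,k}h(\ell/\lfloor t\rfloor)Y_{\ell,k}(x)Y_{\ell,k}(y),\qquad K_t\nu(x)=\int K_t(x,y)\,d\nu(y).$$

This kernel has degree at most $(\kappa-1)t$ and reproduces $\mathbb P_t$. Hence $\|\nu\|_t\le\|K_t\nu\|_{L^\infty}$. It satisfies the localization estimate [5, Section 2.6] (see also [12])

$$|K_t(x,y)|+t^{-1}|\nabla_yK_t(x,y)|\le Ct^d\omega_t(x,y),\qquad\omega_t(x,y)=(1+t\operatorname{dist}(x,y))^{-d-1}.\tag{2}$$

If a positive measure $\mu$ has mass at most $a$ on every cap of radius $1/t$, summation over dyadic annuli gives

$$\int\omega_t(x,y)\,d\mu(y)\le Ca.\tag{3}$$

Consequently $\int|K_t(x,y)|\,d\sigma(y)\le C$. Also, if every such cap contains at most $a$ points of $X$, then

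$$\|u\mu_X\|_t\le Ca\,t^d\max|u|.\tag{4}$$

Next, let $D_t=\dim\mathbb P_{t/2}$, so that $ct^d\le D_t\le Ct^d$. Let $\Pi_t$ be the reproducing kernel of $\mathbb P_{t/2}$, and put $F_t=\Pi_t^2/D_t$. Then

$$F_t(x,\cdot)\in\mathbb P_t,\qquad F_t\ge0,\qquad\int F_t(x,y)\,d\sigma(y)=1,\qquad F_t(x,x)=D_t.\tag{5}$$

Since $|\Pi_t|\le D_t$, Bernstein's inequality on great circles gives $F_t(x,y)\ge D_t/4$ when $\operatorname{dist}(x,y)\le1/t$.

The first lemma collects standard sampling arguments. Part (c) is the duality used in [11, 13].

**Lemma 2.** *There is $\Lambda=\Lambda(d,\kappa)\ge1$ such that the following hold for every finite family $X$ and every $t\ge1$.*

*(a) $\|u\mu_X\|_t\le\Lambda\max|u|\,\|\mu_X\|_t$ for every $u:X\to\mathbb R$.*

*(b) If $m>0$ and $\|\mu_X-m\sigma\|_{\kappa t}\le m/(2\Lambda)$, then $\mu_X(|p|)\ge\frac m{2\Lambda}\|p\|_{L^1}$ for all $p\in\mathbb P_t$.*

*(c) Suppose that $a>0$ and $\mu_X(|p|)\ge a\|p\|_{L^1}$ for all $p\in\mathbb P_t$. Then for every $\nu$ there is $u$ with $u\mu_X=\nu$ on $\mathbb P_t$ and $\max|u|\le\|\nu\|_t/a$.*

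*Proof.* Testing with $F_t(x,\cdot)$ shows that a cap of radius $1/t$ contains at most $4\|\mu_X\|_t/D_t$ points of $X$. Thus (a) follows from (4). We enlarge $\Lambda$ so that $\int|K_t(x,y)|\,d\sigma(y)\le\Lambda$ as well.

For (b), put $q=K_t((\operatorname{sign}p)\sigma)$. Then $|q|\le\Lambda$, $pq\in\mathbb P_{\kappa t}$ and $\sigma(pq)=\|p\|_{L^1}$. Therefore

$$\Lambda\mu_X(|p|)\ge\mu_X(pq)\ge m\|p\|_{L^1}-\frac m{2\Lambda}\|pq\|_{L^1}\ge\frac m2\|p\|_{L^1}.$$

In (c), the map $(p(x))_{x\in X}\mapsto\nu(p)$ is a well-defined functional on a subspace of $\ell^1(X)$, with norm at most $\|\nu\|_t/a$. A Hahn–Banach extension gives $u$. □

The next lemma needs no assumption on the points.

**Lemma 3.** *There is $C_0=C_0(d,\kappa)\ge1$ such that, for every finite family $X$ and every $z:X\to[0,1]$, some $S\subseteq X$ satisfies*

$$[\mu_S-z\mu_X]_\infty\le C_0.$$

*Proof.* We first find signs $\chi:X\to\{-1,1\}$ with

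$$[\chi\mu_X]_\infty\le C_0.\tag{6}$$

Divide each facet of $[-1,1]^{d+1}$ into $2^{jd}$ congruent cubes, assign boundary points consistently, and project radially. This gives nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ of the sphere. The cells of $\mathcal Q_j$ have diameter at most $C2^{-j}$, and a cap of radius $2^{-j}$ meets at most $C$ of them.

Choose $J$ so that points of $X$ in the same cell of $\mathcal Q_J$ coincide. For $j=J,J-1,\dots,0$ in turn, pair the still unpaired points within each cell of $\mathcal Q_j$ until at most one remains in that cell. We say that these pairs have level $j$. The two points of a pair will receive opposite signs, and points that are never paired receive $+1$.

For $0\le j\le J$, write $\chi\mu_X=\nu_j+\nu_j'$, where $\nu_j$ is the contribution of the pairs of level at least $j$. The measure $\nu_j'$ involves at most one point in each cell of $\mathcal Q_j$. By (4),

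$$\|\nu_j'\|_{2^j}\le C2^{jd}.\tag{7}$$

The pairs of level $J$ cancel, so $\chi\mu_X=\nu_J'$. The same argument therefore gives $\|\chi\mu_X\|_{2^j}\le C2^{jd}$ for $j>J$.

It remains to control $\nu_0,\dots,\nu_J$. Let $Z_j$ be a maximal $2^{-j-2}$-separated subset of the sphere. The polynomial $K_{2^j}\nu_j$ has degree at most $2^{j+1}$, so Bernstein's inequality gives

$$\|\nu_j\|_{2^j}\le\|K_{2^j}\nu_j\|_{L^\infty}\le2\max_{\zeta\in Z_j}|K_{2^j}\nu_j(\zeta)|.\tag{8}$$

To a pair $(y,y')$ of level $i$, attach the vector with coordinates

$$v(j,\zeta)=\begin{cases}2^{-jd}\big(K_{2^j}(\zeta,y)-K_{2^j}(\zeta,y')\big),&0\le j\le i,\\0,&i<j\le J,\end{cases}\qquad\zeta\in Z_j .$$

Integrate the gradient bound (2) along a geodesic from $y$ to $y'$, and apply (3) to $\mu_{Z_j}$. We obtain

$$\|v\|_{\ell^1}\le C\sum_{j\le i}2^j\operatorname{dist}(y,y')\le C\sum_{j\le i}2^{j-i}\le C.$$

The Beck–Fiala theorem [1] states that finitely many vectors of $\ell^1$-norm at most $1$ have a signed sum of $\ell^\infty$-norm at most $2$. Thus we can choose the signs of the pairs so that $\|\sum\pm v\|_{\ell^\infty}\le C$. The $(j,\zeta)$ coordinate of this sum is $2^{-jd}K_{2^j}\nu_j(\zeta)$. Now (7), (8) and monotonicity in $t$ prove (6).

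We pass to general $z$ by the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [9]. Suppose that $z$ takes values in $2^{-\ell}\mathbb Z$, with $\ell\ge1$. Apply (6) to the points at which $2^\ell z$ is odd, and replace $z$ by $z+2^{-\ell}\chi$ at those points. The new values lie in $[0,1]\cap2^{-\ell+1}\mathbb Z$, and $z\mu_X$ changes by at most $2^{-\ell}C_0$ in $[\,\cdot\,]_\infty$. After $\ell$ steps we reach an indicator function, with total change at most $C_0$.

Finally, approximate an arbitrary $z$ by such dyadic functions. One subset $S$ occurs infinitely often, and we pass to the limit for each fixed $t$. □

Put

$$A=2C_0,\qquad C_1=12\Lambda^2A,\qquad\eta=\frac1{2\Lambda\kappa^dC_1}.$$

These constants satisfy $2\Lambda^2A\eta\le1/4$ and $C_1\le1/\eta$. The input of the algorithm is a finite family $X$ and numbers $m>0$, $T\ge\kappa$ with

$$[\mu_X-m\sigma]_T\le A.\tag{9}$$

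A spherical $T$-design satisfies (9) with $m=|X|$.

At stage $k$, the algorithm holds a chain $\emptyset=S_{k,0}\subseteq\dots\subseteq S_{k,2^k}=X$ with *blocks* $B_{k,i}=S_{k,i+1}\setminus S_{k,i}$. We write

$$m_k=2^{-k}m,\qquad t_k=\min\{T/\kappa,(\eta m_k)^{1/d}\},\qquad t_{-1}=T/\kappa,$$

$$G_{k,i}=\mu_{S_{k,i}}-im_k\sigma,\qquad H_{k,i}=\mu_{B_{k,i}}-m_k\sigma=G_{k,i+1}-G_{k,i}.$$

**Corrected Halving (CH) Algorithm**

**Step 0: Start.** Set $k=0$, $S_{0,0}=\emptyset$ and $S_{0,1}=X$.

**Step 1: Stopping test.** If $t_k<1$, list the blocks $B_{k,0},B_{k,1},\dots$ consecutively, each in any order, and stop.

**Step 2: Compute the corrections.** For each block $B=B_{k,i}$, find $u:B\to\mathbb R$ that minimizes $\max|u|$ subject to

$$u\mu_B=-\tfrac12(G_{k,i}+G_{k,i+1})\quad\text{on }\mathbb P_{t_k}.$$

**Step 3: Round.** For each block, use Lemma 3 to choose $B'\subseteq B$ such that $E=\mu_{B'}-(\frac12+u)\mu_B$ satisfies $[E]_\infty\le C_0$.

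**Step 4: Refine the chain.** Set $S_{k+1,2i}=S_{k,i}$ and $S_{k+1,2i+1}=S_{k,i}\cup B'$. Increase $k$ by one and return to Step 1.

A correction in degree $t_k$ disturbs the higher degrees, which Lemma 2(b) needs at the next stage. The following lemma shows that this disturbance stays bounded.

**Lemma 4.** *Under (9), the CH algorithm is well defined, and at every stage*

$$[G_{k,i}]_{t_{k-1}}\le A,\qquad[H_{k,i}]_T\le C_1.\tag{10}$$

*If $t_k\ge1$, every block $B$ of stage $k$ also satisfies*

$$\mu_B(|p|)\ge\frac{m_k}{2\Lambda}\|p\|_{L^1}\qquad\forall p\in\mathbb P_{t_k}.\tag{11}$$

*Proof.* For $k=0$, (10) follows from (9). Assume (10) at a stage with $t_k\ge1$. Fix a block $B=B_{k,i}$, and write $H=H_{k,i}$ and $\bar G=\frac12(G_{k,i}+G_{k,i+1})$. Since $\kappa t_k\le T$,

$$\|H\|_{\kappa t_k}\le C_1\kappa^d\eta m_k=\frac{m_k}{2\Lambda}.$$

Lemma 2(b) gives (11). Since $t_k\le t_{k-1}$, we have $[\bar G]_{t_k}\le A$. By Lemma 2(c), Step 2 has a solution with

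$$\max|u|\le\frac{2\Lambda At_k^d}{m_k}\le2\Lambda A\eta\le\frac12.\tag{12}$$

Thus $\frac12+u$ takes values in $[0,1]$, and Step 3 can be carried out.

The errors of the new chain are

$$G_{k+1,2i}=G_{k,i},\qquad G_{k+1,2i+1}=\bar G+u\mu_B+E.$$

The second one agrees with $E$ on $\mathbb P_{t_k}$. This proves the first inequality of (10) at stage $k+1$.

The two new blocks have errors $\frac12H\pm(u\mu_B+E)$. For $1\le t\le t_k$, we have $\|u\mu_B\|_t=\|\bar G\|_t\le At^d$. For $t_k<t\le T$, Lemma 2(a) and (12) give

$$\|u\mu_B\|_t\le\frac{2\Lambda^2At_k^d}{m_k}\,(m_k+C_1t^d)\le\Big(2\Lambda^2A+\frac{C_1}4\Big)t^d .$$

Hence each new block error has $[\,\cdot\,]_T$ at most $\frac34C_1+2\Lambda^2A+C_0\le C_1$. This completes the induction. The algorithm stops because $m_k\to0$. □

**Theorem 5.** *There is $C_2=C_2(d,\kappa)$ with the following property. Let $X$ be a spherical $T$-design with $T\ge\kappa$, or more generally a family satisfying (9). Then every window $W$ of the list produced by the CH algorithm satisfies*

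$$\|\mu_W-|W|\sigma\|_t\le C_2t^d,\qquad1\le t\le T/\kappa.\tag{13}$$

*For these $t$ and for $0<\epsilon<1$, every window with $|W|\ge C_2t^d/\epsilon$ is a spherical $t_\epsilon$-design.*

*Proof.* Fix $t$, and let $k$ be the first stage with $t_k<t$. This stage is reached because $t\ge1$. Since $t\le T/\kappa$, we have

$$m_k<t^d/\eta,\qquad t\le t_{k-1}.$$

An initial segment $S$ of the list is the union of some $S_{k,i}$ and a subset of $B_{k,i}$. By (10) and Lemma 2(a),

$$\|\mu_S-im_k\sigma\|_t\le At^d+\Lambda(m_k+C_1t^d)\le Ct^d.$$

Testing with $p=1$ gives $\big||S|-im_k\big|\le Ct^d$, and so $\|\mu_S-|S|\sigma\|_t\le Ct^d$. A window is the difference of two initial segments, which proves (13).

Now let $n=|W|\ge16t^d/\eta$. Testing (10) with $p=1$ shows that a block of any stage $l$ has at most $m_l+C_1$ points. If $k=0$, then $|X|\le2t^d/\eta<n$, which is impossible. Hence $k\ge1$, and

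$$C_1\le t^d/\eta\le m_{k-1}<2t^d/\eta\le n/8 .$$

Thus the blocks of stage $k-1$ have at most $2m_{k-1}$ points each. At most two of them meet $W$ without lying in it. So $W$ contains at least $(n-4m_{k-1})/(2m_{k-1})\ge n/(4m_{k-1})$ complete blocks. Summing (11) over these blocks gives

$$\mu_W(|p|)\ge\frac n{8\Lambda}\|p\|_{L^1}\qquad\forall p\in\mathbb P_t .$$

By Lemma 2(c) and (13), there is $u$ with $u\mu_W=n\sigma-\mu_W$ on $\mathbb P_t$ and $\max|u|\le Ct^d/n$. After enlarging $C_2$, the condition $n\ge C_2t^d/\epsilon$ implies both $n\ge16t^d/\eta$ and $\max|u|\le\epsilon$. The weights $(1+u)/n$ then satisfy (1), because $1+\epsilon\le(1-\epsilon)^{-1}$. □

In particular, for $1\le t\le T/\kappa$, a $T$-design can be partitioned into $t_\epsilon$-designs of any prescribed sizes that are at least $C_2t^d/\epsilon$ and add up to its cardinality.

**Example 1** We show that Theorem 5 fails for $\kappa<2$. Let $T\ge3$ be an integer and $r=\lfloor T/2\rfloor$. For every $n$, we construct a $T$-design such that each of its listings has a window of at least $n$ points that carries no cubature rule of degree $r+2$.

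Write $x=(\xi_1,\xi_2,x')$ with $(\xi_1,\xi_2)=\rho(\cos\varphi,\sin\varphi)$. Under $\sigma$, the angle $\varphi$ is uniform and independent of $x'$. Let $\sigma_\alpha$ be the measure obtained by setting $\varphi$ equal to $\alpha$ or $\alpha+\pi$, each with probability $1/2$. Its support is the great subsphere $\Gamma_\alpha$ on which $\ell_\alpha(x)=\xi_2\cos\alpha-\xi_1\sin\alpha$ vanishes. For $p\in\mathbb P_T$, the function $\alpha\mapsto\sigma_\alpha(p)$ is a trigonometric polynomial of degree at most $r$ in $2\alpha$, with mean $\sigma(p)$.

The equal-weight rule with nodes $(j-\frac12)\pi/(r+1)$, $1\le j\le r+1$, is exact for such trigonometric polynomials. The derivative of its moments with respect to the nodes and weights is surjective, since a nonzero trigonometric polynomial of degree at most $r$ cannot have $r+1$ double zeros. By the implicit function theorem, for every large integer $M$ there are $\alpha_j\in(0,\pi)$ and $c_j>0$ with

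$$\sigma=\frac1M\sigma_0+\sum_{j=1}^{r+1}c_j\sigma_{\alpha_j}\quad\text{on }\mathbb P_T.\tag{14}$$

Seymour and Zaslavsky [15] proved that, for a probability measure of full support on a path-connected space, finitely many continuous integrable functions have exact equal-weight rules of every sufficiently large size. Both $\Gamma_0$ and $\Gamma=\bigcup_j\Gamma_{\alpha_j}$ are path-connected. Applying this theorem to the two parts of (14) gives a $T$-design with $P$ points on $\Gamma_0$ and $(M-1)P$ points on $\Gamma$, for some $P$.

In any listing, the first group cuts the second into at most $P+1$ windows. One of these has at least $(M-1)/2$ points, and we take $M\ge2n+1$.

Let $q=\prod_j\ell_{\alpha_j}$, multiplied by $\xi_1$ if $r+1$ is odd. Then $\deg q\le r+2\le T$, and $q$ vanishes on $\Gamma$. On $\Gamma_0$ it is a nonzero multiple of an even power of $\xi_1$. By (14), $\sigma(q)=\sigma_0(q)/M\ne0$. Hence no real weights on that window integrate $q$ exactly. If $\kappa<2$, then $r+2\le T/\kappa$ for large $T$.

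## 3 Extensible designs and lower bounds

In this section we take $\kappa=3$, so the constants depend only on $d$.

**Theorem 6.** *There are constants $c,C_3>0$ and a sequence $x_1,x_2,\dots$ on $\mathbb S^d$ with the following properties.*

*(a) $\operatorname{dist}(x_i,x_j)\ge cN^{-1/d}$ for $1\le i<j\le N$.*

*(b) $[\mu_W-|W|\sigma]_\infty\le C_3$ for every window $W$.*

*(c) For all $t\ge1$ and $0<\epsilon<1$, every window $W$ with $|W|\ge C_3t^d/\epsilon$ is a spherical $t_\epsilon$-design. Its weights can be taken as $(1+u)/|W|$, where $|u|\le\epsilon$ and $u$ vanishes outside any prescribed window $W'\subseteq W$ with $|W'|\ge C_3t^d/\epsilon$.*

*Proof.* By [3], there are $b>0$ and $0<\lambda\le1$ such that, for all integers $\tau\ge1$ and $M\ge b\tau^d$, some $\tau$-design with $M$ points is $\lambda M^{-1/d}$-separated. Let $L$ be a large integer, let $Q=\lceil2L/\lambda\rceil$, and put

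$$T_j=3Q^j,\qquad M_j=(LT_j)^d,\qquad\gamma_j=\frac{\lambda}{2LT_j}.$$

Starting from $X_{-1}=\emptyset$, we construct nested $\gamma_j$-separated sets $X_j$ with

$$[\mu_{X_j}-\tfrac12M_j\sigma]_{T_j}\le C_0.\tag{15}$$

Suppose that $X_{j-1}$ is given. It is $1/T_j$-separated, by the choice of $Q$. If $L^d\ge3^db$, there is a $2\gamma_j$-separated $3T_j$-design $Y$ with $M_j$ points. Let $Y'$ consist of its points at distance less than $\gamma_j$ from $X_{j-1}$, and let $B=Y\setminus Y'$.

Each point of $X_{j-1}$ accounts for at most one point of $Y'$, and $\gamma_j\le1/T_j$. So a cap of radius $1/T_j$ contains a bounded number of points of $X_{j-1}$ and of $Y'$. By (4),

$$\|\mu_{X_{j-1}}\|_{3T_j}+\|\mu_{Y'}\|_{3T_j}\le C'T_j^d=C'L^{-d}M_j,$$

where $C'$ does not depend on $L$ or $j$. We now fix $L$ with $L^d\ge\max\{3^db,\,4\Lambda C',\,4C_0\}$.

Since $\mu_B-M_j\sigma=-\mu_{Y'}$ on $\mathbb P_{3T_j}$, parts (b) and (c) of Lemma 2 give $u$ with $|u|\le1/2$ and

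$$u\mu_B=\tfrac12\mu_{Y'}-\mu_{X_{j-1}}\quad\text{on }\mathbb P_{T_j}.$$

Thus $\mu_{X_{j-1}}+(\frac12+u)\mu_B=\frac12M_j\sigma$ on $\mathbb P_{T_j}$. Lemma 3 rounds $\frac12+u$ to a subset $S\subseteq B$. The set $X_j=X_{j-1}\cup S$ is $\gamma_j$-separated and satisfies (15). Testing (15) with $p=1$ gives $\big||X_j|-M_j/2\big|\le C_0$, and hence $M_j/4\le|X_j|\le M_j$.

List $X_0$ in any order. For each $j\ge0$, the set $X_{j+1}\setminus X_j$ satisfies (9) with $T=T_j$ and $m=(M_{j+1}-M_j)/2$. Append its points in the order given by the CH algorithm. This defines the sequence.

If $|X_j|<N\le|X_{j+1}|$, then $cT_j^d\le N\le CT_j^d$, and the first $N$ points are $\gamma_{j+1}$-separated. This proves (a), the case $N\le|X_0|$ being immediate.

Put $\Delta_N=\sum_{i\le N}\delta_{x_i}-N\sigma$. For $N$ as above and $t\le T_j/3$, (15) and (13) give $\|\Delta_N\|_t\le Ct^d$. If $t>T_j/3$, or if $N\le|X_0|$, then $N\le Ct^d$. In that case the first $N$ points are $c/t$-separated, and (4) gives $\|\Delta_N\|_t\le Ct^d+N\le Ct^d$. Taking differences proves (b).

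Finally, suppose that $|W'|\ge Ct^d$ with $C$ large. By (b), Lemma 2(b) applies to $W'$ with $m=|W'|$. Lemma 2(c) then gives $u$ with

$$u\mu_{W'}=|W|\sigma-\mu_W\quad\text{on }\mathbb P_t,\qquad\max|u|\le Ct^d/|W'|.$$

Enlarging $C_3$ proves (c). □

The second half of this proof also applies to any chain of uniformly well-separated $T_j$-designs $X_j$ with $|X_j|$ of order $T_j^d$, $T_j\to\infty$ and $T_{j+1}/T_j$ bounded. Such chains are the subject of [17]. The resulting sequence then has exact equal-weight designs at the lengths $|X_j|$ as well.

The lower bound compares two initial segments, in the spirit of [14].

**Proposition 7.** *Let $t\ge1$, $N<N'$ and $0\le\epsilon,\epsilon'\le1/2$. If the first $N$ points of a list form a $t_\epsilon$-design and the first $N'$ points form a $t_{\epsilon'}$-design, then*

$$D_t\le N'-N+\epsilon N+2\epsilon'N'.\tag{16}$$

*Proof.* Let $p=F_t(x_{N+1},\cdot)$. By (1) and (5),

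$$\sum_{i\le N}p(x_i)\ge(1-\epsilon)N,\qquad\sum_{i\le N'}p(x_i)\le\frac{N'}{1-\epsilon'}\le(1+2\epsilon')N'.$$

The difference of the two sums is at least $p(x_{N+1})=D_t$. □

Taking $N'=N+1$ and $\epsilon'=\epsilon>0$ gives $N+1\ge(D_t-1)/(3\epsilon)$. For $t\ge2$ this is at least $ct^d/\epsilon$, so the order in Theorems 5 and 6 is optimal.

The obstruction affects most lengths. By (16), any two lengths $N$ at which the tolerance $\min\{1/2,D_t/(6N)\}$ suffices differ by at least $D_t/2$. In any sequence, such lengths therefore have upper density at most $2/D_t$.

We now measure what a given tolerance gains in integration error. Let $H^s$ have the norm $\|f\|_{H^s}^2=\sum_{\ell,k}(1+\ell)^{2s}\sigma(fY_{\ell,k})^2$. For a given sequence, put

$$e_N(\epsilon)=\min_w\ \sup_{\|f\|_{H^s}\le1}\Big|\sum_{i\le N}w_if(x_i)-\sigma(f)\Big|,$$

where $w$ ranges over the box in (1), with no exactness requirement.

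**Theorem 8.** *Let $s>d$ and $1/N\le\epsilon\le1/2$. With constants depending only on $d$ and $s$, the sequence of Theorem 6 satisfies*

$$e_N(\epsilon)\le C\epsilon(\epsilon N)^{-s/d}.$$

*For every sequence, with $N'=N+\lceil\epsilon N\rceil$,*

$$\max\{e_N(\epsilon),e_{N'}(\epsilon)\}\ge c\epsilon(\epsilon N)^{-s/d}.$$

*Proof.* For the upper bound, let $W=\{x_1,\dots,x_N\}$ and $t=(\epsilon N/C_3)^{1/d}$. Take $u$ from Theorem 6(c) if $t\ge1$, and $u=0$ otherwise. The measure $\nu=(1+u)\mu_W-N\sigma$ vanishes on $\mathbb P_t$. For $\tau\ge\max\{1,t\}$, Theorem 6(b) and Lemma 2(a) give

$$\|\nu\|_\tau\le C_3\tau^d+\Lambda\epsilon(N+C_3\tau^d)\le C\tau^d.$$

Let $\|f\|_{H^s}\le1$. Write $f=\sum_{j\ge0}f_j$, where $f_0$ contains the degrees $0$ and $1$, and $f_j$ contains the degrees in $(2^{j-1},2^j]$ for $j\ge1$. The series converges uniformly, and $\|f_j\|_{L^1}\le\|f_j\|_{L^2}\le C2^{-js}$. Hence

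$$\frac{|\nu(f)|}N\le\frac CN\sum_{j\ge0,\ 2^j>t}2^{j(d-s)}\le\frac{Ct^{d-s}}N\le C\epsilon(\epsilon N)^{-s/d}.$$

For the lower bound, put $n=N'-N$. Then $\epsilon N\le n\le2\epsilon N$ and $N'\le2N$. Choose $1\le t\le C(\epsilon N)^{1/d}$ with $D_t\ge16\epsilon N$, and define

$$p=\frac1n\sum_{N<i\le N'}F_t(x_i,\cdot),\qquad V=\sum_{N<i\le N'}p(x_i).$$

By (5), $p\ge0$, $\sigma(p)=1$ and $V\ge D_t$.

Expand $F_t(x,y)=\sum_{\ell\le t}a_\ell\sum_kY_{\ell,k}(x)Y_{\ell,k}(y)$. We have $a_\ell\ge0$, because the square of a positive semidefinite kernel is positive semidefinite. We also have $a_\ell\le1$, because $F_t$ is nonnegative with integral one. With $y_{\ell,k}=\sum_{N<i\le N'}Y_{\ell,k}(x_i)$, it follows that

$$\|p\|_{L^2}^2=n^{-2}\sum_{\ell,k}a_\ell^2y_{\ell,k}^2\le n^{-2}\sum_{\ell,k}a_\ell y_{\ell,k}^2=V/n.$$

Thus $\|p\|_{H^s}\le(1+t)^s\sqrt{V/n}$.

Put $e=\max\{e_N(\epsilon),e_{N'}(\epsilon)\}$ and $\theta=e\|p\|_{H^s}$. Both optimal rules integrate $p$ with error at most $\theta$. The argument of Proposition 7 gives

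$$V\le(1+2\epsilon)N'(1+\theta)-(1-\epsilon)N(1-\theta)\le8\epsilon N+5N\theta .$$

Since $V\ge16\epsilon N$, we obtain $V\le10N\theta$. Therefore

$$e\ge\frac{\sqrt{Vn}}{10N(1+t)^s}\ge c\epsilon(\epsilon N)^{-s/d}.\qquad\square$$

This rate passes from the equal-weight barrier $N^{-1}$ at $\epsilon=1/N$ to the unrestricted optimal rate $N^{-s/d}$ at fixed $\epsilon$.

**Example 2** Let $d=2$. In [4], a $t_\epsilon$-design is computed as a zero of a nonconvex least squares function of the nodes and the weights. By Theorem 6, whenever $N\ge C_3t^2/\epsilon$, this function has a zero whose nodes are, up to a fixed rotation, the first $N$ points of one fixed sequence. Given that sequence, only a convex problem in the weights remains, and all earlier values of an integrand can be reused. Conversely, for $0<\epsilon\le1/2$, Proposition 7 shows that no sequence can supply the nodes for both $N$ and $N+1$ unless

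$$N+1\ge\frac{(\lfloor t/2\rfloor+1)^2-1}{3\epsilon}.$$

We have not optimized $C_3$, and the best constant remains undetermined.
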